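\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bh}{\hat\beta}
\newcommand{\RF}{\textsc{RidgeFair}}
\newcommand{\FG}{\textsc{FairGap}}

\title{One Supermartingale for Fair Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Joseph, Kearns, Morgenstern, Neel and Roth that their algorithm \RF{} is meritocratically fair and has regret $O(dkj\sqrt T\log(T/\delta))$ when it selects $j$ of $k$ individuals per round. A single supermartingale controls both the estimation error and the cost of the randomization that fairness demands. The proof treats all selection models at once, and the only probabilistic result it imports is Ville's maximal inequality. A small change improves the factor $j$ to $\sqrt j$. We also reduce each of the same authors' two lower bounds for infinite choice sets to a comparison of two instances.
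\end{abstract}

\section{Introduction}\label{sec:intro}

A lender or an employer learns only about the applicants it accepts. It therefore has a reason to favor applicants it knows little about, even over better qualified ones. Meritocratic fairness, introduced by \citet{JKMR16}, rules this out: with high probability, a worse applicant must never have a better chance of selection.

\citet{JKMNR} showed that linear bandit problems can be learned under this constraint. Their algorithm, \RF{}, puts a confidence interval around each applicant's reward and treats applicants alike whenever a chain of overlapping intervals connects them. Their main theorem (Theorem 1 of the arXiv version) says that \RF{} is fair and has regret $\tilde O(dkj\sqrt T)$.

Their proof imports two results from \citet{APS11}. A self-normalized tail bound, together with a bound on the bias of ridge regression, shows that the intervals are valid. The elliptical potential lemma bounds the widths of the intervals that were played. Regret depends on the widths of a whole chain, however, so the two must be compared. The original proof compares them in expectation, and a high-probability statement needs a further concentration argument. The multiple-choice and unconstrained problems are then handled one at a time.

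In Section~\ref{sec:finite} we replace these steps with one inequality. With probability $1-\delta$, in every round,
\[
 \text{squared estimation error}\;+\;\tfrac12\sum_{\text{past rounds}}\text{mean squared uncertainty of a chain}
 \;\le\;\text{squared confidence radius}.
\]
The first term gives fairness and the second gives the regret bound. The inequality comes from dividing the usual Gaussian mixture supermartingale by a second square root of the design determinant. That extra factor shrinks, in conditional expectation, at a rate given by the average uncertainty of the chain from which the algorithm draws. Thus we never sum the widths of the played intervals or separate bias from noise. We prove the supermartingale property from scratch.

The remaining sections concern infinite choice sets and are independent of the main proof. Section~\ref{sec:convex} gives a gap-dependent upper bound for a variant of the algorithm \FG{}. Sections~\ref{sec:cube} and~\ref{sec:circle} prove the lower bounds for the cube and the circle. Figure~\ref{fig:results} compares the arguments, and the appendix contains complete proofs.

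\begin{figure}[h]
\centering\small
\begin{tabular}{p{2.3cm}p{5cm}p{3.7cm}p{2.9cm}}
\toprule
Choice set & Technique of \citet{JKMNR} & Technique here & Regret\\
\midrule
At most $k$ points, capacity $j$ & Self-normalized bound, bias bound, elliptical potential, three cases & One supermartingale & $\tilde O(dkj\sqrt T)$, refined to $\tilde O(dk\sqrt{jT})$\\[3pt]
Convex, gap $\Delta$ & Least squares, matrix Chernoff bound & A sample mean (different estimator) & $O(\log T/\Delta^2)$\\[3pt]
Cube, gap $\Delta$ & Posterior analysis and chaining & Two instances & $\Omega(1/\Delta)$\\[3pt]
Circle & Posterior analysis and chaining & Two instances & $\Omega(T)$\\
\bottomrule
\end{tabular}
\caption{Results and techniques. The last three rows suppress the dependence on $\delta$ and on the shape of the choice sets.}
\label{fig:results}
\end{figure}

\subsection{Related Work and Discussion of Our Proof}

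Meritocratic fairness descends from the individual fairness of \citet{DHPRZ12}. The definition and the idea of chaining intervals are due to \citet{JKMR16}. The model, \RF{}, the bound on regret by the length of a chain, and the hard choice sets are due to \citet{JKMNR}. Later work studies fairness of exposure \citep{WBSJ21}, rank within groups \citep{GAFCP22}, merit under stochastic contexts \citep{ZW26}, and Lipschitz constraints \citep{XWJZY26}. These papers change the model or the constraint, and we know of no earlier simplification of the proof considered here.

Our ingredients have a long history. The Gaussian integral in our proof is the method of mixtures \citep{RS70,PKL04,APS11}, written in terms of the exponentiated ridge loss as in \citet{V01}. The rank-one determinant identity we use also underlies the elliptical potential lemma \citep{DHK08,APS11}, of which \citet{CVA20} give another proof. Analyses of randomized policies commonly combine these tools with a separate martingale inequality; see, for example, \citet{AJP25}. Our contribution is to merge the three steps into one process. For the lower bounds we use Le Cam's two-point method.

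\section{Model}\label{sec:model}

An unknown $\beta\in\R^d$ determines the expected reward $\mu(x)=\ip\beta x$ of an individual with features $x$. In round $t$ the algorithm sees a choice set $C_t$, which may depend on the past and, when finite, may contain repeated vectors. It draws $P_t\subseteq C_t$ from a distribution $\pi_t$ and observes $y=\mu(x)+\eta$ for each $x\in P_t$. Each noise term is $1$-sub-Gaussian given everything that precedes it, including $P_t$ and the earlier observations of the round. That is, its conditional law satisfies $\E e^{z\eta}\le e^{z^2/2}$ for all $z\in\R$. We write $\E_t$ for expectation given the past and $C_t$, and $\|x\|_A^2=x^\top Ax$.

The algorithm has a \emph{capacity} $j$. In \emph{exact mode} the feasible sets have size $j$ (and $|C_t|\ge j$). In \emph{at-most mode} they have size at most $j$. This covers the three problems of \citet{JKMNR}, in which $|C_t|\le k$. Their 1-bandit problem is exact mode with $j=1$, their m-bandit problem has $j=m$ in either mode, and their unconstrained k-bandit problem is at-most mode with $j=k$. For infinite choice sets we always use exact mode with $j=1$.

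\paragraph{Regret}
The regret of round $t$ and the pseudo-regret are
\[
 r_t=\max_{P\subseteq C_t\text{ feasible}}\ \sum_{x\in P}\mu(x)-\sum_{x\in P_t}\mu(x),
 \qquad R(T)=\sum_{t\le T}\E_t r_t .
\]
Our upper bounds control $r_t$ for every possible draw, so they hold for $\sum_{t\le T}r_t$ as well.

\paragraph{Fairness}
We restate the definition of \citet{JKMNR}.

\begin{definition}[Weakly meritocratic fairness]
On a finite choice set, $\pi_t$ is \emph{$\beta$-fair} if the probability of selecting $x$ is a nondecreasing function of $\ip\beta x$. On an infinite one, it must be a mixture of a discrete and a continuous distribution whose mass function and density are nondecreasing functions of $\ip\beta x$. An algorithm is \emph{$\delta$-fair} if, for every admissible $\beta$, with probability at least $1-\delta$ all the $\pi_t$ are $\beta$-fair.
\end{definition}

Densities are taken with respect to volume on a convex body and arc length on the circle.

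\section{Finite Action Spaces: One Supermartingale}\label{sec:finite}

We first recall \RF{}. Fix $\gamma\ge1$ and $\delta\in(0,1]$. With sums over the observations $(x,y)$ made before round $t$, let
\[
 F_t(\theta)=\gamma\|\theta\|^2+\sum(y-\ip\theta x)^2,\qquad
 \bh_t=\arg\min F_t,\qquad V_t=\gamma I+\sum xx^\top .
\]
Each $x\in C_t$ receives the closed interval
\[
 I_t(x)=\ip{\bh_t}x\pm\rho_t\|x\|_{V_t^{-1}},\qquad
 \rho_t=\sqrt{2d\log\frac{1+jt/\gamma}{\delta}}+\sqrt\gamma .
\]
A \emph{chain} is the set of individuals whose intervals lie in one connected component of $\bigcup_x I_t(x)$, and that component is its \emph{span}. The algorithm visits the chains from highest to lowest and selects each in full until its capacity is used up. If a chain does not fit, it fills the remaining places with a uniformly random subset of that chain. In at-most mode it visits only chains whose span contains a positive number.

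\begin{theorem}[\citealp{JKMNR}]\label{thm:main}
Suppose that $\|\beta\|\le1$, that $|C_t|\le k$, and that $\|x\|\le1$ for all $x\in C_t$. Run \RF{} with capacity $j\le k$ in either mode. With probability at least $1-\delta$, every $\pi_t$ is $\beta$-fair and
\[
 R(T)\le\sqrt8\,kj\,\rho_{T+1}^2\sqrt T\qquad\text{for all }T.
\]
For $\gamma=1$ and $T\ge2$, the regret on this event is $O\big(dkj\sqrt T\log(T/\delta)\big)$.
\end{theorem}

The radius printed by \citet{JKMNR} has $t$ where we write $jt$. It is derived from a determinant bound in which $t$ counts observations, and there may be $j$ observations per round, so we have corrected the count. For $j\le d$, and in particular for $j=1$, our proof also applies to the printed radius. Remark~\ref{rem:radius} shows that some correction is necessary in our model when $j$ is large.

The proof looks at only one chain per round. Let $S_t$ be the last chain visited, let $q_t$ be the number of individuals selected from it, and put
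\[
 a_t=\frac1{|S_t|}\sum_{x\in S_t}\|x\|_{V_t^{-1}}^2,\qquad D_t=\det(V_t/\gamma).
\]
If no chain is visited, set $S_t=\emptyset$ and $q_t=a_t=0$. All of these quantities are determined before the draw. When the intervals are valid, the algorithm can make mistakes only inside $S_t$, and they cost at most $2kj\rho_t\sqrt{a_t}$. We show that
\begin{equation}\label{eq:M}
 M_t=\frac1{D_t}\exp\Big(\frac12\|\bh_t-\beta\|_{V_t}^2+\frac14\sum_{s<t}a_s\Big)
\end{equation}
is a supermartingale. As long as it stays below $M_1/\delta$, the intervals are valid and $\sum_s a_s$ grows only logarithmically. The full proof is in Appendix~\ref{app:finite}.

\section{Convex Action Sets}\label{sec:convex}

Let each $C_t$ be a convex body in the ball of radius $r$ about the origin, and let rewards lie in $[-1,1]$, as in the model of \citet{JKMNR}. Let $\Sigma_t=\E[xx^\top]$ for $x$ uniform on $C_t$, and suppose $\Sigma_t\succeq\lambda I$ for a known $\lambda>0$. The instance has \emph{gap} $\Delta$ if, in every round, the best extreme point beats every other extreme point by at least $\Delta$.

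We keep the rule behind \FG{}, which is to play uniformly unless the optimum is certified, and change the estimator. A round of uniform play yields the vector $\xi=y\Sigma_t^{-1}x$. After $n\ge1$ such rounds, let $\bar\xi_n$ be the average of these vectors and let
\[
 w_n=\frac{2r^2}{\lambda}\sqrt{\frac{2\log(2T/\delta)}n}.
\]
If some extreme point $x$ has $\ip{\bar\xi_n}{x-x'}>2w_n$ for all other extreme points $x'$, play $x$. Otherwise, and also when $n=0$, play uniformly.

\begin{theorem}\label{thm:convex}
On an instance with gap $\Delta$, with probability at least $1-\delta$, the distributions $\pi_1,\dots,\pi_T$ are $\beta$-fair and
\[
 R(T)\le2+\frac{256\,r^4\log(2T/\delta)}{\lambda^2\Delta^2}.
\]
\end{theorem}

This has the same factor $\log(2T/\delta)/(\lambda\Delta)^2$ as Theorem 2 of \citet{JKMNR}, but it is a variant of that theorem. The algorithm needs the matrices $\Sigma_t$, and the bound does not improve when the noise is small.

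\section{A Gap-dependent Lower Bound}\label{sec:cube}

In this section and the next, the noise terms are independent and uniform on $[-1,1]$, and rewards are not confined to $[-1,1]$. The next result gives the $\tilde\Omega(1/\Delta)$ bound in Theorem 3 of \citet{JKMNR}, on two explicit instances of gap $\Delta$.

\begin{theorem}\label{thm:cube}
Let $d\ge2$, $C_t=[-1,1]^d$ and $0<\Delta\le2$. Under each of $\beta^\pm=(1,\dots,1,\pm\Delta/2)$, every $\delta$-fair algorithm has $R(T)\ge\min(T,2\delta/\Delta)$ with probability at least $1-3\delta$.
\end{theorem}

Until the algorithm can tell the two instances apart, it must be fair for both. Only the uniform distribution has that property.

\section{Zero Gap: The Circle}\label{sec:circle}

The same idea gives Theorem 4 of \citet{JKMNR}.

\begin{theorem}\label{thm:circle}
Let $C_t=S^1$. For every $\delta$-fair algorithm, every $\beta\in S^1$ and every $T$, we have $R(T)=T$ with probability at least $1-\delta$. In particular, $\E R(T)\ge(1-\delta)T$.
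\end{theorem}

Here the mean of a $\beta$-fair distribution lies on the line through $\beta$. No finite sample identifies this line exactly, which forces the mean to be zero.

\appendix
\section{Appendix}

\subsection{Proofs from Section~\ref{sec:finite}}\label{app:finite}

We need one deterministic lemma and one probabilistic lemma.

\begin{lemma}\label{lem:chain}
If $\mu(x)\in I_t(x)$ for all $x\in C_t$, then $\pi_t$ is $\beta$-fair, and every possible draw satisfies
\[
 r_t\le2q_t\min\Big(1,\ \rho_t\sum_{x\in S_t}\|x\|_{V_t^{-1}}\Big)\le2kj\rho_t\sqrt{a_t}.
\]
\end{lemma}

\begin{proof}
Spans are disjoint, so members of a higher chain have strictly larger $\mu$. Selection probabilities are constant on each chain and do not increase as we move down. This proves fairness.

An optimal set is obtained by taking individuals in decreasing order of $\mu$ until capacity is reached or, in at-most mode, no positive reward remains. If no chain is visited, this set is empty and $r_t=0$. Otherwise it contains every chain above $S_t$ and nothing below $S_t$, just as $P_t$ does. It has at most $q_t$ members in $S_t$. It has fewer only in at-most mode when some reward in $S_t$ is nonpositive, and then the span of $S_t$ contains $0$. Padding with zeros, we can therefore write $r_t$ as a sum of $q_t$ differences between points that lie in this span and in $[-1,1]$. The span has length at most $2\rho_t\sum_{x\in S_t}\|x\|_{V_t^{-1}}$, which gives the first inequality. The second follows from Cauchy--Schwarz, $q_t\le j$ and $|S_t|\le k$.
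\end{proof}

\begin{lemma}\label{lem:super}
The process $M_t$ in \eqref{eq:M} satisfies $\E_tM_{t+1}\le M_t$.
\end{lemma}

\begin{proof}
Put $Z_t=D_t^{-1/2}\exp(\frac12\|\bh_t-\beta\|^2_{V_t})$, so that
\[
 \frac{M_{t+1}}{M_t}=\frac{Z_{t+1}}{Z_t}\cdot\sqrt{\frac{D_t}{D_{t+1}}}\cdot e^{a_t/4}.
\]

First fix $P_t$, which determines $D_{t+1}$, and average over the noise. Since $F_t(\theta)=F_t(\bh_t)+\|\theta-\bh_t\|_{V_t}^2$, a Gaussian integral gives
\[
 Z_t=\Big(\frac\gamma{2\pi}\Big)^{d/2}\int_{\R^d}e^{(F_t(\beta)-F_t(\theta))/2}\,d\theta .
\]
A new observation at $x$ multiplies the integrand by $e^{z\eta-z^2/2}$, where $z=\ip{\theta-\beta}x$. This factor has conditional mean at most $1$, so $\E_t[Z_{t+1}\mid P_t]\le Z_t$.

It remains to average over $P_t$ and show that $\E_t\sqrt{D_t/D_{t+1}}\le e^{-a_t/4}$. This is trivial if $S_t=\emptyset$. Otherwise let $x$ be a uniformly random member of $P_t\cap S_t$. Then $x$ is uniform on $S_t$, so $u=\|x\|_{V_t^{-1}}^2\in[0,1]$ has mean $a_t$. Moreover,
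\[
 \det V_{t+1}\ge\det(V_t+xx^\top)=(1+u)\det V_t .
\]
By convexity $(1+u)^{-1/2}\le1-u/4$ on $[0,1]$, and hence $\E_t\sqrt{D_t/D_{t+1}}\le1-a_t/4\le e^{-a_t/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Ville's inequality \citep{V39} says that a nonnegative supermartingale started at a value at most $c$ ever exceeds $c/\delta$ with probability at most $\delta$. Here $M_1=e^{\gamma\|\beta\|^2/2}\le e^{\gamma/2}$. Also $D_t\le(1+jt/(d\gamma))^d$, by the AM--GM inequality applied to the eigenvalues of $V_t$. Taking logarithms, we find that with probability at least $1-\delta$, for all $t$,
\begin{equation}\label{eq:key}
 \|\bh_t-\beta\|_{V_t}^2+\frac12\sum_{s<t}a_s\ \le\ \gamma+2\log\frac{D_t}\delta\ \le\ \rho_t^2 .
\end{equation}
The first term of \eqref{eq:key} gives $|\ip{\bh_t-\beta}x|\le\rho_t\|x\|_{V_t^{-1}}$ for all $x$. So Lemma~\ref{lem:chain} applies in every round, and every $\pi_t$ is $\beta$-fair. The second term then gives
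\[
 R(T)\le2kj\rho_{T+1}\sum_{t\le T}\sqrt{a_t}
 \le2kj\rho_{T+1}\Big(T\sum_{t\le T}a_t\Big)^{1/2}
 \le\sqrt8\,kj\,\rho_{T+1}^2\sqrt T .
\]
Finally, let $\gamma=1$. If $j\le T$, then $\rho_{T+1}^2=O(d\log(T/\delta))$. If $j>T$, the trivial bound $R(T)\le2jT\le2k\sqrt{jT}$ suffices.
\end{proof}

This completes the proof of the main theorem. The following two remarks are not needed for it.

\begin{remark}[From $j$ to $\sqrt j$]
The argument can credit the algorithm with all its observations in $S_t$ if we truncate the widths, as \citet{T21} do for semi-bandits without fairness. Put $v_x=\min(\|x\|_{V_t^{-1}}^2,1/k)$ and redefine
\[
 u=\sum_{x\in P_t\cap S_t}v_x\in[0,1],\qquad a_t=\E_tu\ge\frac{q_t}k\sum_{x\in S_t}v_x .
\]
Since $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$, we still have $D_{t+1}\ge(1+u)D_t$. Thus Lemma~\ref{lem:super} and \eqref{eq:key} hold for the new $a_t$. The minimum in Lemma~\ref{lem:chain} is at most $\rho_t(k\sum_{x\in S_t}v_x)^{1/2}$: this quantity is at least $1$ if some $v_x$ equals $1/k$, and Cauchy--Schwarz applies otherwise. Hence $r_t\le2k\rho_t\sqrt{ja_t}$. With probability at least $1-\delta$ we obtain $R(T)\le\sqrt8\,k\rho_{T+1}^2\sqrt{jT}$, and for $\gamma=1$ the regret is $O(dk\sqrt{jT}\log(T/\delta))$.
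\end{remark}

\begin{remark}[The radius must count observations]\label{rem:radius}
With $t$ in place of $jt$, fairness can fail for adaptive choice sets. The example reflects the known growth of self-normalized errors under adaptive designs \citep{L23,CQRZ26}. Take $d=2$, $\gamma=1$, $\beta=0$, standard normal noise, and exact mode with $k=2j$. In round $t$ offer $j$ copies of $z/\sqrt j$, where $\ip{\bh_t}z=0$ and $\|z\|_{V_t^{-1}}=1$. Then $V_{t+1}=V_t+zz^\top\preceq2V_t$, so the features have norm at most $1$ while $2^t\le j$. Also $\bh_{t+1}=\bh_t+\frac{g_t}2V_t^{-1}z$ with independent standard normal $g_t$, so $\|\bh_t\|_{V_t}^2$ increases by $g_t^2/2$. For large $t$ and $j\ge2^t$, with probability close to $1$ it exceeds the uncorrected squared radius, which is $O(\log(t/\delta))$. Now offer $j$ copies of each of $\pm V_t\bh_t/\|V_t\bh_t\|$. The two intervals are disjoint, so one group is selected and the other rejected, although all expected rewards are $0$.
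\end{remark}

\subsection{Proofs from Section~\ref{sec:convex}}

We use the vector Azuma inequality \citep[Theorem 3.5]{P94}: a sum of $n$ martingale differences in Euclidean space, each of norm at most $b$, has norm at least $s$ with probability at most $2e^{-s^2/(2nb^2)}$.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Each $\xi$ has conditional mean $\Sigma_t^{-1}\E[xx^\top]\beta=\beta$ and norm at most $r/\lambda$. The successive vectors $\xi-\beta$, padded with zeros after the last uniform round, are therefore martingale differences of norm at most $2r/\lambda$. By a union bound over $n\le T$, with probability at least $1-\delta$ we have $r\|\bar\xi_n-\beta\|\le w_n$ for every $n\ge1$ that is reached.

On this event every estimated reward is within $w_n$ of the truth. A point that passes the test beats all other extreme points, so it is the unique maximizer. Playing it is fair and costs nothing. Uniform play is also fair, and costs at most $2$. The maximizer passes the test whenever $4w_n<\Delta$, so there are at most $1+128r^4\log(2T/\delta)/(\lambda\Delta)^2$ uniform rounds.
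\end{proof}

\subsection{Proofs from Section~\ref{sec:cube}}

Both lower bounds use the following coupling.

\begin{lemma}\label{lem:couple}
If $|\ip{\beta-\beta'}x|\le2\epsilon$ on the choice set, then the laws of $(\pi_1,\dots,\pi_n)$ under $\beta$ and $\beta'$ are within total variation distance $(n-1)\epsilon$.
\end{lemma}

\begin{proof}
Run both instances with the same internal randomness. While the histories agree, the next rewards are uniform on two intervals of length $2$ whose centers differ by at most $2\epsilon$. They can be coupled to differ with probability at most $\epsilon$. Only $n-1$ rewards precede $\pi_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Put $\epsilon=\Delta/2$, and suppose that $\pi$ is fair for both $\beta^+$ and $\beta^-$. A fair distribution can have an atom only at a maximizer, since otherwise infinitely many better points would each carry at least as much mass. The two instances have no common maximizer, so $\pi$ has a density. Write $s=x_1+\dots+x_{d-1}$. Almost everywhere this density equals
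\[
 g_+(s+\epsilon x_d)=g_-(s-\epsilon x_d)
\]
for some nondecreasing $g_+$ and $g_-$. The left side is nondecreasing in $x_d$ and the right side is nonincreasing. So $g_+$ is constant on $(s-\epsilon,s+\epsilon)$ for almost every $s\in[1-d,d-1]$. These open intervals cover $(1-d-\epsilon,d-1+\epsilon)$, so $\pi$ is uniform.

Let $n=\lceil\delta/\epsilon\rceil$. By fairness and Lemma~\ref{lem:couple}, under either instance $\pi_1,\dots,\pi_n$ are fair for both with probability at least $1-2\delta-(n-1)\epsilon\ge1-3\delta$. Each of these rounds then has expected reward $0$, while the optimum is at least $1$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:circle}}

\begin{proof}[Proof of Theorem~\ref{thm:circle}]
Let $m_t$ be the mean of $\pi_t$. If $\pi_t$ is $\theta$-fair for some $\theta\in S^1$, it is invariant under reflection in the line $\R\theta$, so $m_t\in\R\theta$.

For each $t$, the events $\{m_t\in L\setminus\{0\}\}$ are disjoint as $L$ ranges over lines through the origin. Under $\beta$, only countably many of them have positive probability. Given $\epsilon>0$, we can therefore choose $\theta\in S^1$ within $2\epsilon$ of $\beta$ such that $\Prob_\beta(m_t\in\R\theta\setminus\{0\})=0$ for all $t\le T$. By Lemma~\ref{lem:couple} and fairness under $\theta$,
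\[
 \Prob_\beta(m_1=\dots=m_T=0)=\Prob_\beta(m_1,\dots,m_T\in\R\theta)\ge1-\delta-T\epsilon .
\]
Let $\epsilon\to0$. The theorem follows because $R(T)=\sum_{t\le T}(1-\ip\beta{m_t})\ge0$.
\end{proof}

\end{document}
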